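# Quickest Causal Change Point Detection by Invisible Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions speed up change point detection in a linear causal model, but nearly all of them are applied to a system in which nothing has changed. We ask what they can achieve if they must be *invisible*: in the absence of a change, the whole trajectory of a set of protected variables must have exactly the law it has without interventions. We characterize the optimal worst-case delay at false alarm level $\gamma$ through one explicit number $\lambda$. If $\lambda<1$, the delay is asymptotic to $\log\gamma/I^*$, where $I^*$ has a single-letter formula. If $\lambda>1$, it is $\log\log\gamma/\log\lambda+O(1)$, exponentially shorter than with any fixed set of intervention values. If $\lambda=1$, its order is either $(\log\gamma)^{1/3}$ or $(\log\gamma/\log\log\gamma)^{1/2}$. One method, which does not know the change, is first-order optimal whenever $\lambda\neq1$.

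## 1 Introduction

A sequential change detector receives vectors $X^1,X^2,\ldots\in\mathbb R^p$ one at a time. When the system is left alone they are independent, with

$$
X^t\sim\begin{cases}f_{\rm pre},&t<\tau,\\ f_{\rm post},&t\ge\tau,\end{cases}
$$

for an unknown time $\tau$. The detector should raise an alarm soon after $\tau$, while keeping the mean time to a false alarm above $\gamma$. The best delay is classically of order $\log\gamma$ (Lorden, 1971).

Xu and Zhang (2025) let $X^t$ follow a linear causal model and allow one node to be set by intervention at each time. A large value at the origin of a changed edge magnifies the change, which improves the constant in front of $\log\gamma$. Since $\tau$ is unknown, these large values are also applied throughout normal operation, and they propagate to everything downstream.

In this paper we ask whether the benefit can be had without the disturbance. We protect some variables, such as the output of a production line. Before the change, no test applied to their entire history may be able to tell that interventions are taking place.

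This requirement might seem to allow only a replay of natural variation. To see that it allows more, let $X_1=U_1$ and $X_2=X_1+U_2$ with standard normal noises, and protect $X_2$. Draw $X_1^1\sim N(0,1)$, and from then on intervene with

$$
X_1^{t+1}=(2X_1^t-X_2^t)/\sqrt2. \tag{1}
$$

Before a change, the right side equals $(X_1^t-U_2^t)/\sqrt2$. This is standard normal and independent of $X_2^1,\ldots,X_2^t$, so $X_2$ remains an i.i.d. $N(0,2)$ sequence. If the edge disappears, (1) becomes $X_1^{t+1}=\sqrt2X_1^t-U_2^t/\sqrt2$. A threshold on $|X_1^t|$ then detects the change in $\log_2\log\gamma+O(1)$ steps.

We determine when such a speed-up occurs and what remains possible when it does not. The contributions are the following.

- We characterize the nodes that an invisible policy can use. From them we compute a *hidden gain* $\lambda$, which measures the part of the post-change response that the protected variables do not show.
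- We construct two exactly invisible policies. LOOP generalizes (1). RESERVE stores evidence that is absent from the protected variables and uses it to conceal stronger interventions.
- We prove matching bounds on the delay in every regime. For $\lambda<1$, the optimal information rate is the largest attained by a distribution of interventions whose visible distortion after the change is at most the information it yields.

Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 derives $\lambda$ and $I^*$, and Section 5 gives the policies. Section 6 states the optimality theorems, Section 7 works out examples, and Section 8 concludes. The proofs are in the appendices.

## 2 Literature Review

**Change detection with controlled sensing** extends the theory of Lorden (1971) and Lai (1998) to observations that depend on an action. For finitely many actions and alternatives, Veeravalli, Fellouris and Moustakides (2024) show that the optimal delay is asymptotic to $\log\gamma$ divided by the largest Kullback–Leibler (KL) divergence of an action. Recent work treats upper-confidence-bound policies (Huang et al., 2026) and functional data (Liu et al., 2026). For a known alternative, feedback brings no first-order gain there, as in the discrimination of two channels (Hayashi, 2009). Under invisibility it can change even the order of the delay.

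**Intervention for causal change detection** was introduced by Xu and Zhang (2025), whose model and centralization we use. Their lower bound concerns one fixed intervention value per node. They propose intervention costs as future work. Invisibility is a different kind of restriction, since it prescribes the joint law of a process over all times.

**Covert sensing** hides probing from an observer (Chang and Bloch, 2023). The closest work is Lo and Bloch (2026), on Bayesian change detection with approximate covertness both before and after the change. They prove that probing then gives only a second-order gain. Our constraint is exact, but applies only to the unchanged system. Adamou and Wigger (2026) consider covertness under the null alone in a different problem, distributed testing over a channel.

**Feedback and hidden randomness** supply ideas for both policies. Doubly exponential error decay through linear feedback goes back to Schalkwijk and Kailath (1966), and Elia (2004) relates it to unstable systems. Stoustrup and Niemann (2010) diagnose faults by destabilizing the faulty system. LOOP uses this principle while preserving the output law. RESERVE is analogous to accumulating and spending secret entropy in repeated games (Gossner and Vieille, 2002; Gossner and Tomala, 2007). Its stored quantity is a likelihood ratio, and its compensation step is the residual construction familiar from rejection sampling.

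## 3 Problem Formulation for Invisible Change Point Detection

### 3.1 Notations

We write $[p]=\{1,\ldots,p\}$, $e_i$ for a coordinate vector and $\mathbf I$ for an identity matrix. Index sets in subscripts select submatrices. The KL divergence is $D(\cdot\|\cdot)$, and $\phi$ is the standard normal law, or density, on $\mathbb R^d$. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the pre-change and post-change models, but not on $\gamma$, time or the policy.

### 3.2 Linear Causal Model

Before the change,

$$
X^t=AX^t+U^t,\qquad U^t\sim N(\mu,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2)\succ0.
$$

The noises are independent over time, the graph of $A$ is acyclic, and $(A,\mu,\Sigma)$ is known. Put $B=(\mathbf I-A)^{-1}$, $\bar x=B\mu$ and $V=B\Sigma B^\top$.

At time $t$, a policy either does not intervene ($a_t=0$) or picks a node $a_t$ in a set $\mathcal M\subseteq[p]$ and replaces its equation by $X_{a_t}^t=c_t$. It then observes all of $X^t$. The choice may depend on the past and on fresh private randomization. Let $\mathcal F_t$ be generated by the observations and randomization up to time $t$, with $\mathcal F_0$ trivial.

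### 3.3 Change Point Setting

From time $\tau$ on, the parameters are $\theta=(\tilde A,\tilde\mu,\tilde\Sigma)\in\Theta$. The set $\Theta$ contains all models of the above form whose observational law differs from the pre-change law. Any number of entries may change. Put $\tilde B=(\mathbf I-\tilde A)^{-1}$. We write $\mathbb P_\tau$ for the resulting law, suppressing $\theta$ and the policy, and $\mathbb P_\infty$ when there is no change.

Fix a protected set $S\subseteq[p]$ of size $d\ge1$. The standardized *output* is

$$
O^t=V_{S,S}^{-1/2}(X_S^t-\bar x_S).
$$

**Definition 1 (Invisible policy).** A policy is *invisible* if $O^1,O^2,\ldots$ are i.i.d. with law $\phi$ under $\mathbb P_\infty$.

The requirement covers all times, whether or not a false alarm has occurred. For a policy of finite length, it covers that length.

**Assumption 1.** Every $i\in\mathcal M$ has a nonzero total effect on the protected set, that is, $B_{S,i}\ne0$.

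A node with no such effect can take any value without altering the output, so invisibility would not restrict it.

## 4 Invisible Intervention Design

### 4.1 Admissible Intervention Nodes

**Definition 2 (Admissible node).** A node $i\in\mathcal M$ is *admissible* if, for some $s_i\ge0$,

$$
2V_{S,i}=(V_{i,i}+s_i^2)B_{S,i}.
$$

Let $\mathcal U$ be the set of admissible nodes and $\mathcal U_0=\mathcal U\cup\{0\}$.

If the effect of $i$ on $S$ is unconfounded, then $V_{S,i}=V_{i,i}B_{S,i}$. Such a node is admissible, and $s_i^2$ is its natural variance. This applies to every root in $\mathcal M$.

**Proposition 1.** *Under an invisible policy, almost surely $a_t\in\mathcal U_0$, and every intervention value has the form*

$$
c_t=\bar x_{a_t}+s_{a_t}u_t. \tag{2}
$$

*Taking $u_t=0$ when $a_t=0$ or $s_{a_t}=0$, we have*

$$
\mathbb E_\infty[e^{yu_t}\mid O^1,\ldots,O^{t-1}]\le(p+1)e^{y^2/2},\qquad y\in\mathbb R. \tag{3}
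$$

*Conversely, using (2) on an admissible node with a fresh $u_t\sim N(0,1)$ gives the pre-change output the law $\phi$.*

*Proof.* See Appendix A.

From now on, an *action* is a pair $(a,u)\in\mathcal U_0\times\mathbb R$. The coordinate $u$ has no effect when $a=0$ or $s_a=0$.

### 4.2 Centralization and the Hidden Gain

We use the centralization of Xu and Zhang (2025), but store $u_t$ in the coordinate that they set to zero.

**Definition 3 (Centralization).** Let $Y_l^t=[(\mathbf I-A)X^t-\mu]_l/\sigma_l$ for $l\ne a_t$. If $a_t\ne0$, let $Y_{a_t}^t=u_t$.

**Proposition 2.** *There are matrices $H_a$, determined by the pre-change model, such that $H_aH_a^\top=\mathbf I$ and $O^t=H_{a_t}Y^t$ at all times. Given the past and the action $(a,u)$, the following hold.*

1. *Before the change, the coordinates of $Y^t$ other than $a$ are independent standard normal variables.*
2. *After the change, $Y^t=m_a+ug_a+\xi^t$, where $\xi^t\sim N(0,\Gamma_a)$ is nondegenerate on the coordinates other than $a$. Here $g_0=0$. For $i\in\mathcal U$, the $i$th coordinates of $m_i$ and $\xi^t$ vanish, and*

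$$
g_i=e_i+s_i\sum_{l\ne i}\sigma_l^{-1}[(\tilde A-A)\tilde B]_{l,i}\,e_l.
$$

*Proof.* See Appendix A.

The projection $\Pi_i=\mathbf I-H_i^\top H_i$ extracts the part of $Y^t$ that the output does not show. For $i\in\mathcal U$, define

$$
\rho_i=\|g_i\|^2-1,\qquad \omega_i=\|H_ig_i\|^2,\qquad \lambda_i=\|\Pi_ig_i\|^2=1+\rho_i-\omega_i,\qquad \beta_i=m_i^\top\Pi_ig_i.
$$

Put $\rho_0=\omega_0=\beta_0=0$.

**Definition 4 (Hidden gain).** The hidden gain is $\lambda=\max\{\lambda_i:i\in\mathcal U,\ \rho_i>0\}$, with $\max\emptyset=0$. When $\lambda=1$, the change *has drift* if some maximizing node has $\beta_i\ne0$.

If only the weight of the edge $j\to k$ changes, by $\Delta$, then

$$
\rho_i=s_i^2\Delta^2B_{j,i}^2/\sigma_k^2,\qquad \omega_i=s_i^2\,\tilde B_{S,i}^\top V_{S,S}^{-1}\tilde B_{S,i}. \tag{4}
$$

Thus $\lambda>1$ exactly when some admissible intervention, after the change, moves the residual at $k$ more than it moves the standardized output.

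### 4.3 Optimal Intervention Distribution

Let $\Lambda_t$ be the log-likelihood ratio of the post-change to the pre-change law of $X^t$, given the action. Put $L_n=\sum_{t\le n}\Lambda_t$, and let $\ell(a,u)$ be the post-change mean of $\Lambda_t$.

A *design* is a law $\nu$ of $(a,u)$ with finite second moment. Let $f_\nu$ be the **post-change** law of the output under $\nu$. Define

$$
I(\nu)=\int\ell\,d\nu,\qquad \Psi(\nu)=I(\nu)-D(f_\nu\|\phi),\qquad I^*=\sup\{I(\nu):\Psi(\nu)\ge0\}. \tag{5}
$$

The designs in (5) need not be invisible when used on their own. The *reference design* $\kappa$, which is invisible, draws $a$ uniformly from $\mathcal U_0$ and $u$ independently from $N(0,1)$.

**Proposition 3.**

1. *We have $I^*>0$, and $I^*<\infty$ if and only if $\lambda<1$.*
2. *Either $\Psi(\kappa)=0$ and $I^*=I(\kappa)$, or $\Psi(\kappa)>0$. In the second case, for each $x<I^*$ there are a design $\nu$ and $M<\infty$ with $\nu\le M\kappa$, $I(\nu)>x$ and $\Psi(\nu)>0$.*
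3. *Suppose $\lambda<1$. For each $\epsilon>0$ there is $K_\epsilon$ such that, for all $\eta\ge0$, $\Psi(\nu)\ge-\eta$ implies $I(\nu)\le I^*+\epsilon+K_\epsilon\eta$.*

*Proof.* See Appendix B.

## 5 Change Point Detection with Invisible Intervention

All methods in this section use the threshold $b=\log(4\gamma)$.

### 5.1 LOOP

Choose $i\in\mathcal U$ and a unit vector $z$ with $H_iz=0$. Draw $Z_0\sim N(0,1)$ and set

$$
a_t=i,\qquad u_t=Z_{t-1},\qquad Z_t=z^\top Y^t.
$$

The alarm is raised when $Z_t^2>2b$. For a known $\theta$ with $\lambda\ge1$, *tuned* LOOP uses a maximizing node in Definition 4 and $z=\Pi_ig_i/\sqrt\lambda$.

**Lemma 1.** *Under $\mathbb P_\infty$, the vector $(O^1,\ldots,O^t,Z_t)$ is standard normal for every $t$. In particular, LOOP is invisible.*

*Proof.* See Appendix C.1.

### 5.2 RESERVE

Fix $\theta$ and designs $\nu_1,\ldots,\nu_n$ with $\nu_t\le M_t\kappa$. The *reserve* is the evidence that the output does not account for:

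$$
W_t=\sum_{s\le t}\Big(\Lambda_s-\log\frac{f_{\nu_s}(O^s)}{\phi(O^s)}\Big),\qquad W_0=0.
$$

The policy is *active* at time $t$ if $W_{s-1}\ge\log M_s$ for every $s\le t$ with $\nu_s\ne\kappa$. Call this event $G_t$, and let

$$
\pi_t=\mathbb P_\infty(G_t\mid O^1,\ldots,O^{t-1}).
$$

This quantity depends only on the rules used before time $t$. The action is drawn as follows.

1. If $\nu_t=\kappa$, draw it from $\kappa$.
2. Otherwise, if the policy is active, draw it from $\nu_t$.
3. Otherwise, draw it from $(\kappa-\pi_t\nu_t)/(1-\pi_t)$.

Step 3 compensates exactly for Step 2. The barrier on the reserve ensures that the compensating measure is nonnegative.

**Lemma 2.** *Whenever $\nu_t\ne\kappa$, we have $\pi_t\le1/M_t$ almost surely. RESERVE is well defined and invisible.*

*Proof.* See Appendix C.2.

The next lemma records how much evidence the two policies collect.

**Lemma 3.** *Fix $\theta$. In each case below there are invisible policies of lengths $n=3,6,9,\ldots$ such that $\mathbb P_1(L_n\ge x_n)\to1$.*

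1. *$x_n=nx$, for any fixed $x<I^*$.*
2. *$x_n=n^2\log n/K$, if $\lambda=1$ and there is no drift.*
3. *$x_n=n^3/K$, if $\lambda=1$ and there is drift.*

*Proof.* See Appendix C.3.

### 5.3 Unknown Post-Change Parameter

An *experiment* $\mathcal E$ is an invisible policy of finite length $n$, started with fresh randomization, together with a bounded score $Q$ of its data satisfying $\mathbb E_\infty e^Q\le1$. Its value is $\operatorname{val}_\theta(\mathcal E)=\mathbb E_1Q/n$.

**Lemma 4.** *There is a sequence of experiments $\mathcal E_1,\mathcal E_2,\ldots$ such that $\sup_k\operatorname{val}_\theta(\mathcal E_k)\ge I^*(\theta)$ for every $\theta\in\Theta$.*

*Proof.* See Appendix C.4.

Let $n_k$ and $Q_k$ be their lengths and scores. For large $\gamma$, set

$$
q=\lceil(\log\log\gamma)^{1/2}\rceil,\qquad w=\lceil(\log\log\gamma)^{3/4}\rceil.
$$

Let $k_\gamma$ be the largest integer with $\sum_{k\le k_\gamma}(n_k+\|Q_k\|_\infty)\le q^{1/5}$.

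> **Algorithm 1.** Draw $Z\sim N(0,1)$ and set $C=0$. In each successive window of $w$ time steps:
>
> 1. Intervene $q$ times on each $i\in\mathcal U$ with fresh $u_t\sim N(0,1)$. Let $\hat g_i$ be the average of $u_tY^t$ over these steps.
> 2. If $\max_i\|\Pi_i\hat g_i\|>1+q^{-1/4}$, run LOOP from the stored $Z$ for the rest of the window. Use a maximizing node and $z=\Pi_i\hat g_i/\|\Pi_i\hat g_i\|$. Set $F=0$.
> 3. Otherwise leave $Z$ unchanged, and run each of $\mathcal E_1,\ldots,\mathcal E_{k_\gamma}$ for $q$ trials. Repeat the one with the best average score per time step as often as it fits. Let $F$ be the total score of these repetitions, excluding the trials. Do not intervene in any leftover steps.
> 4. Update $C\leftarrow\max\{C,0\}+F$.
>
> Raise the alarm as soon as $Z^2>2b$ or $C\ge b$.

## 6 Theoretical Analysis

### 6.1 General Lower Bound

A detection method consists of a policy $\mathcal A$ and an $(\mathcal F_t)$-stopping time $T\ge1$.

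**Definition 5 (Invisible $\gamma$-false alarm class).** The class $\mathcal C_\gamma$ contains the methods with an invisible policy for which

$$
\mathbb E_\infty T\ge\gamma\qquad\text{and}\qquad \mathbb P_\infty(T\le n)\le n/\gamma\quad\text{for all }n.
$$

The second condition is the fixed-horizon inequality advocated by Yakir (2008) and Ramdas (2026), which standard CUSUM rules satisfy. It excludes methods that obtain a long mean run length from a rare event. Our lower bounds use it.

**Definition 6 (Worst-case delay).** Following Lorden (1971), put

$$
\mathcal J_\theta(\mathcal A,T)=\sup_\tau\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau+1)^+\mid\mathcal F_{\tau-1}],\qquad \mathcal J_\theta^*(\gamma)=\inf_{\mathcal C_\gamma}\mathcal J_\theta.
$$

The benchmark for all our results is

$$
r_\theta(\gamma)=\begin{cases}
\log\gamma/I^*,&\lambda<1,\\
(\log\gamma/\log\log\gamma)^{1/2},&\lambda=1\text{ without drift},\\
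(\log\gamma)^{1/3},&\lambda=1\text{ with drift},\\
\log\log\gamma/\log\lambda,&\lambda>1.
\end{cases}
$$

We first show that every invisible policy must accumulate a reserve before it can use large values.

**Lemma 5.** *For an invisible policy, let $\nu_t$ be the law of $(a_t,u_t)$ under $\mathbb P_1$. Put $v_t=\mathbb E_1u_t^2$ and $R_n=\sum_{t\le n}\Psi(\nu_t)$. Then every $v_t$ is finite, $R_n\ge0$, and*

$$
\sqrt{v_{n+1}}\le\sqrt{2R_n}+K,\qquad n\ge0.
$$

*Proof.* See Appendix D.1.

**Theorem 1.** *Under Assumption 1, for every $\theta\in\Theta$, as $\gamma\to\infty$,*

$$
\mathcal J_\theta^*(\gamma)\ge\begin{cases}(1-o(1))\,r_\theta(\gamma),&\lambda<1,\\ r_\theta(\gamma)/K,&\lambda=1,\\ r_\theta(\gamma)-K,&\lambda>1.\end{cases}
$$

*Proof.* See Appendix D.2.

### 6.2 Optimality of LOOP and RESERVE

**Theorem 2.** *Under Assumption 1, fix $\theta\in\Theta$ and let $\gamma$ be large.*

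1. *If $\lambda>1$, tuned LOOP belongs to $\mathcal C_\gamma$ and has delay at most $r_\theta(\gamma)+K$. Hence*
$$
\mathcal J_\theta^*(\gamma)=\frac{\log\log\gamma}{\log\lambda}+O(1).
$$
2. *If $\lambda=1$, then $r_\theta(\gamma)/K\le\mathcal J_\theta^*(\gamma)\le Kr_\theta(\gamma)$.*

*Proof.* See Appendix E.1.

### 6.3 First-order Optimality of Algorithm 1

**Theorem 3.** *Under Assumption 1, Algorithm 1 belongs to $\mathcal C_\gamma$ for all large $\gamma$. For every $\theta\in\Theta$ with $\lambda\ne1$,*

$$
\mathcal J_\theta(\text{Algorithm 1})\sim\mathcal J_\theta^*(\gamma)\sim r_\theta(\gamma).
$$

*In particular, $\mathcal J_\theta^*(\gamma)\sim\log\gamma/I^*$ when $\lambda<1$.*

*Proof.* See Appendix E.2.

### 6.4 Discussion of Theorems 1–3

For $\lambda\ge1$, the optimal invisible delay is $o(\log\gamma)$. It therefore falls below the lower bound of Xu and Zhang (2025), whose methods are allowed to disturb the output. The results are consistent because their intervention values are fixed. The values used by LOOP have law $N(\bar x_i,s_i^2)$ before the change, and after it they grow to order $\sqrt{\log\gamma}$ by the time of the alarm.

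Invisibility also changes the choice of node. The origin of the changed edge may be inadmissible. Among admissible nodes, the speed in the regime $\lambda>1$ is determined by $\rho_i-\omega_i$, so a node with less signal can be better if it moves the output less.

## 7 Examples

### 7.1 A Single Edge

Take the model of (1), with $\mathcal M=\{1\}$ and $S=\{2\}$, and let the edge weight change from $1$ to $1+\Delta$. Then $g_1=(1,\Delta)^\top$, $H_1=(1,1)/\sqrt2$ and $\lambda=(1-\Delta)^2/2$.

Not intervening is equivalent to drawing $u\sim N(0,1)$, so a design reduces to a law of $u$. If $\mathbb Eu^2=v$, then $I(\nu)=\Delta^2v/2$, and the post-change output has second moment $y(v)=(1+(1+\Delta)^2v)/2$. For given $v$, the centered normal design minimizes $D(f_\nu\|\phi)$. Thus for $\lambda<1$ we get $I^*=\Delta^2v^*/2$, where $v^*$ is the largest root of

$$
\Delta^2v=y(v)-1-\log y(v).
$$

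Without feedback, Gaussian deconvolution forces the values of an invisible policy to be i.i.d. $N(0,1)$. This gives the passive delay $2\log\gamma/\Delta^2$, so feedback gains the factor $v^*$. The table gives rounded leading terms.

| $\Delta$ | $\lambda$ | Passive delay | Optimal invisible delay |
|---|---|---|---|
| $1$ | $0$ | $2\log\gamma$ | $1.00\log\gamma$ |
| $-0.3$ | $0.845$ | $22.2\log\gamma$ | $2.13\log\gamma$ |
| $1-\sqrt2$ | $1$ | $11.7\log\gamma$ | order $(\log\gamma/\log\log\gamma)^{1/2}$ |
| $-1$ | $2$ | $2\log\gamma$ | $\log_2\log\gamma+O(1)$ |

If $U_1$ has nonzero mean, the third row has drift and its order becomes $(\log\gamma)^{1/3}$.

### 7.2 Loss of an Edge in a Tree

Suppose every node except one sink has exactly one child. Protect the sink, let $\mathcal M=[p]$, and let the edge $j\to k$ disappear.

All effects are unconfounded, so $s_i^2=V_{i,i}$. Only $j$ and its ancestors have $\rho_i>0$. After the change they have no path to the sink, so their $\omega_i$ vanish. Since $V_{i,i}B_{j,i}^2\le V_{j,j}$, equation (4) and Theorem 2 give

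$$
\mathcal J_\theta^*(\gamma)=\frac{\log\log\gamma}{\log(1+A_{k,j}^2V_{j,j}/\sigma_k^2)}+O(1).
$$

Every lost edge is therefore in the fastest regime. The denominator is twice the Shannon capacity of that edge, viewed as a Gaussian channel with its natural input power.

## 8 Conclusion

Interventions can shorten detection while leaving the law of a protected process exactly intact before the change. The hidden gain determines the order of the optimal delay, and (5) gives its constant in the logarithmic regime.

The results assume an exactly known pre-change model and are asymptotic for a fixed change. We have not determined the leading constants at $\lambda=1$. LOOP is a simple recursion, but Algorithm 1 relies on the existence statement in Lemma 4, and a practical replacement for it remains to be found.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** For fixed noise, intervening on node $i$ with value $c$ replaces $X$ by

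$$
X+(c-X_i)Be_i. \tag{6}
$$

Indeed, this vector has $i$th coordinate $c$ and satisfies all the other structural equations. Put

$$
h_i=V_{S,S}^{-1/2}B_{S,i}\ne0,\qquad h_i'=2V_{S,S}^{-1/2}V_{S,i}-V_{i,i}h_i.
$$

By (6), the pre-change output has law $N((c-\bar x_i)h_i,C_i)$, where $z^\top(\mathbf I-C_i)z=(h_i^\top z)(h_i'^\top z)$.

Invisibility gives $\mathbb E_\infty[e^{z^\top O^t}\mid O^1,\ldots,O^{t-1}]=e^{\|z\|^2/2}$. Restricting this expectation to $\{a_t=i\}$ yields

$$
\mathbb E_\infty\big[\mathbb 1\{a_t=i\}e^{(c_t-\bar x_i)h_i^\top z}\mid O^1,\ldots,O^{t-1}\big]\le e^{(h_i^\top z)(h_i'^\top z)/2}. \tag{7}
$$

Average over $\pm z$ and use $\cosh\ge1$. It follows that $\mathbb P_\infty(a_t=i)$ is at most the right side of (7), for every $z$. Unless $h_i'$ is a nonnegative multiple of $h_i$, the infimum of that side is zero. Thus a node that is used satisfies $h_i'=s_i^2h_i$, which is admissibility.

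If $s_i=0$, the averaged inequality bounds $\mathbb E_\infty[\mathbb 1\{a_t=i\}\cosh(y(c_t-\bar x_i))]$ by $1$ for all $y$. This forces $c_t=\bar x_i$ on $\{a_t=i\}$. If $s_i>0$, choose $z$ in (7) with $s_ih_i^\top z=y$. Summing over the possible values of $a_t$ proves (3). The almost sure statements also hold under $\mathbb P_\tau$, which is equivalent to $\mathbb P_\infty$ on each $\mathcal F_t$.

The converse follows from $C_i+s_i^2h_ih_i^\top=\mathbf I$. ∎

**Proposition 2.** Put $x=X-\bar x$. Then $[(\mathbf I-A)x]_l=\sigma_lY_l$ for $l\ne a$, and $x_a=s_aY_a$ if $a\ne0$. Solving in topological order makes $x$ a linear function of $Y$. This defines $H_a$, and the identity $O=H_aY$ holds under any law.

Part 1 follows from the structural equations. With a fresh $u\sim N(0,1)$, both $Y$ and $O$ are standard normal before the change, so $H_aH_a^\top=\mathbf I$.

After the change, and given the action, the free coordinates of $Y$ are an invertible affine function of the free noises. By the post-change version of (6), the coefficient of $u$ in $X$ is $s_i\tilde Be_i$. The formula for $g_i$ now follows from $(\mathbf I-A)\tilde B=\mathbf I+(\tilde A-A)\tilde B$. ∎

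## Appendix B. Proof of Proposition 3

We use standard properties of entropy and divergence (Polyanskiy and Wu, 2025). In particular, the Donsker–Varadhan formula states that

$$
\mathbb E_{P'}\varphi\le D(P'\|P)+\log\mathbb E_Pe^\varphi, \tag{8}
$$

and that $D(P'\|P)$ is the supremum of $\mathbb E_{P'}\varphi$ over bounded $\varphi$ with $\mathbb E_Pe^\varphi=1$.

**Part 1.** Data processing gives $\Psi(\nu)\ge0$ for every design whose pre-change output law is $\phi$. This includes $\kappa$ and the design that never intervenes. The latter has positive information, so $I^*>0$.

For $a=i\in\mathcal U$, Proposition 2 gives, after the change,

$$
\Lambda=\tfrac12(\|Y\|^2-u^2)-\tfrac12\chi+\text{const}, \tag{9}
$$

where $\chi=\xi^\top\Gamma_i^+\xi\sim\chi^2_{p-1}$ and $\Gamma_i^+$ is the pseudoinverse. Hence, for every $a\in\mathcal U_0$,

$$
\ell(a,u)=\tfrac12\rho_au^2+m_a^\top g_a\,u+\ell(a,0),
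$$

$$
\ell(a,u)-\tfrac12\mathbb E[\|O\|^2\mid a,u]=\tfrac12(\rho_a-\omega_a)u^2+\beta_au+\text{const}.
$$

If $\rho_a=\omega_a=0$, then $g_a\in\{0,e_a\}$ and neither expression depends on $u$.

Put $v'=\mathbb E_\nu[u^2;\rho_a+\omega_a>0]$. Then both $I(\nu)$ and $y=\mathbb E\|O\|^2$ are at most $K(1+v')$. The Gaussian maximum entropy bound gives $2D(f_\nu\|\phi)\ge y-d-d\log(y/d)$. Therefore

$$
\Psi(\nu)\le\mathbb E_\nu\big[\tfrac12(\rho_a-\omega_a)u^2+\beta_au\big]+K\log(2+v'). \tag{10}
$$

If $\lambda<1$, then $\rho_a<\omega_a$ whenever $\rho_a+\omega_a>0$. The right side of (10) is then at most $-v'/K+K(1+\sqrt{v'})$. So $\Psi(\nu)\ge0$ bounds $v'$, and $I^*<\infty$.

If $\lambda\ge1$, take a maximizing node $i$ and $u\sim N(0,v)$ with $v\ge1$. The output covariance is $\Omega_v=H_i(\Gamma_i+vg_ig_i^\top)H_i^\top\succ0$, and

$$
\Psi(\nu)=\tfrac12(\lambda-1)v+\tfrac12\log\det\Omega_v+\text{const}.
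$$

The determinant is nondecreasing in $v$. If $\lambda=1$, then $\omega_i=\rho_i>0$, and the matrix determinant lemma gives

$$
\det\Omega_v\ge v/K. \tag{11}
$$

In both cases $\Psi(\nu)$ and $I(\nu)$ tend to infinity with $v$. Thus $I^*=\infty$.

**Parts 2 and 3 when $\Psi(\kappa)=0$.** Data processing holds with equality for the map from action and observation to output. So $\Lambda=\log(f_\kappa/\phi)(O)$ almost surely under $\kappa$. By continuity and full support, this holds for every action and observation. Consequently

$$
I(\nu)=\int\log(f_\kappa/\phi)\,df_\nu,\qquad \Psi(\nu)=-D(f_\nu\|f_\kappa).
$$

It follows that $I^*=I(\kappa)$.

If $\Psi(\nu)\ge-\eta$, then (8) gives $sI(\nu)\le\eta+\log\mathbb Ee^{s\Lambda}$ for $s>0$, where the expectation is under $\kappa$ after the change. Given $a$, the variable $\Lambda$ is a quadratic polynomial in normal variables. Hence $s^{-1}\log\mathbb Ee^{s\Lambda}\to I(\kappa)$ as $s\downarrow0$. A small $s$ proves Part 3.

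**Parts 2 and 3 when $\psi=\Psi(\kappa)>0$.** The functional $\Psi$ is concave. If $\Psi(\nu)\ge-\eta$, the design $(\psi\nu+\eta\kappa)/(\psi+\eta)$ is therefore feasible in (5). Thus $I(\nu)\le I^*(1+\eta/\psi)$, which proves Part 3.

For Part 2, take a feasible $\nu$ with $I(\nu)>x$. Mixing in a small amount of $\kappa$ makes $\Psi(\nu)>0$. Two further approximations preserve both strict inequalities.

First, add independent $N(0,\delta^2)$ noise to $u$. This makes the design absolutely continuous with respect to $\kappa$. As $\delta\to0$, both $I$ and $\mathbb E\|O\|^2$ converge to their original values. The differential entropy of $O$ is its conditional entropy given $a$ plus the mutual information between $a$ and $O$. Given $a$, we have added independent noise to $O$, so the first term does not decrease. The second is lower semicontinuous under weak convergence. Hence the limit inferior of $\Psi$ is at least its original value.

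Second, condition the resulting design $\nu$ on $\{d\nu/d\kappa\le M'\}$, an event of probability $1-\epsilon$, and call the result $\nu'$. The average divergence of the components of a mixture exceeds that of the mixture by at most the entropy of the weights. Thus

$$
(1-\epsilon)D(f_{\nu'}\|\phi)\le D(f_\nu\|\phi)-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon).
$$

As $M'\to\infty$, we have $\epsilon\to0$ and $I(\nu')\to I(\nu)$. A large $M'$ gives the required design. ∎

## Appendix C. Proofs of Lemmas 1–4

### C.1 Proof of Lemma 1

Suppose $(O^1,\ldots,O^{t-1},Z_{t-1})$ is standard normal. By Proposition 2, $Y^t$ is standard normal and independent of the earlier outputs. The rows of $H_i$, together with $z^\top$, are orthonormal. So $(O^t,Z_t)=(H_iY^t,z^\top Y^t)$ is standard normal and independent of the earlier outputs. Induction completes the proof. ∎

### C.2 Proof of Lemma 2

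Assume the policy is well defined and invisible through time $t-1$. Let bars denote the policy that always draws from $\nu_s$ at time $s$. It can be coupled to agree with RESERVE for as long as RESERVE is active.

Suppose $\nu_t\ne\kappa$, so that $M_t>1$. On $G_t$ we have

$$
e^{-L_{t-1}}\le M_t^{-1}\prod_{s<t}\frac{\phi(O^s)}{f_{\nu_s}(O^s)}.
$$

Under $\bar{\mathbb P}_1$, the outputs are independent with densities $f_{\nu_s}$. Writing $O^{<t}=(O^1,\ldots,O^{t-1})$, we obtain for every Borel set $E$

$$
\mathbb P_\infty(G_t,\ O^{<t}\in E)=\bar{\mathbb E}_1\big[e^{-L_{t-1}};G_t,\ O^{<t}\in E\big]\le M_t^{-1}\phi^{\otimes(t-1)}(E).
$$

By induction, the right side is $M_t^{-1}\mathbb P_\infty(O^{<t}\in E)$. Hence $\pi_t\le1/M_t$ almost surely, and we choose a version for which this holds everywhere. Step 3 then uses a probability measure.

Given $O^{<t}$, the pre-change law of the action is $\pi_t\nu_t+(\kappa-\pi_t\nu_t)=\kappa$. The same is immediate if $\nu_t=\kappa$. By Proposition 1, $O^t$ has conditional law $\phi$. ∎

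### C.3 Proof of Lemma 3

For RESERVE, the coupling above allows us to work under $\bar{\mathbb P}_1$, provided we show that $G_n$ has probability tending to one. Under this law, the increments of $W$ are independent with means $\Psi(\nu_t)$.

**Case 1.** If $\Psi(\kappa)=0$, use $\kappa$ throughout and apply the law of large numbers.

Otherwise take $\nu$ and $M$ from Proposition 3. Use RESERVE with $\kappa$ for $\lceil\sqrt n\rceil$ steps and $\nu$ afterwards. The reserve after the first stage tends to infinity in probability. Its later increments form a random walk with positive mean, whose infimum is almost surely finite. Thus $\bar{\mathbb P}_1(G_n)\to1$. Also $L_n/n\to I(\nu)>x$ in probability.

**Case 2.** Since $I^*=\infty$, Proposition 3 gives $\Psi(\kappa)>0$. Let $i$ be a maximizing node and $z=\Pi_ig_i$. Then $\|z\|=1$ and $z^\top Y=u+z^\top\xi$, because $\lambda_i=1$ and $\beta_i=0$.

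For $x\ge1$, let $\nu^{(x)}$ use node $i$ with $u$ uniform on $[-x,x]$. Then $\nu^{(x)}\le M\kappa$ with $\log M=x^2/2+K$. This uniform density is at most $K$ times the $N(0,x^2)$ density. So (11) gives $f_{\nu^{(x)}}\le K/x$.

By (9) and $\|Y\|^2-\|O\|^2=\|\Pi_iY\|^2\ge(z^\top Y)^2$, an increment of the reserve is at least

$$
\log x+u\,z^\top\xi-\tfrac12\chi-K.
$$

This has the form $\log x-K$ plus a centered variable of variance at most $Kx^2$. By Kolmogorov's inequality, the partial sums of $N$ such centered variables are uniformly $O_{\mathbb P}(x\sqrt N)$.

Use three stages of length $N=n/3$. The following statements hold jointly with probability tending to one.

1. The first stage uses $\kappa$ and ends with reserve at least $\Psi(\kappa)N/2$.
2. The second uses $x=N^{1/4}$. The barrier is $O(\sqrt N)$ and the fluctuations are $O_{\mathbb P}(N^{3/4})$. The policy stays active and ends with reserve at least $(N\log N)/5$.
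3. The third uses $x^2=(N\log N)/4$. The barrier is $(N\log N)/8+K$ and the fluctuations are $O_{\mathbb P}(N\sqrt{\log N})$. The policy again stays active.

Under $\bar{\mathbb P}_1$, the variable $L_n$ has mean at least $\rho_iN^2\log N/24$ and variance $O(N^3\log^2N)$. Chebyshev's inequality proves the claim.

**Case 3.** Use tuned LOOP on a maximizing node with $\beta_i\ne0$. After the change,

$$
Z_t=Z_{t-1}+\beta_i+z^\top\xi^t.
$$

So $u_t/t\to\beta_i$ and $\sum_{t\le n}\ell(i,u_t)\sim\rho_i\beta_i^2n^3/6$ almost surely. By (9), the martingale $L_n-\sum_{t\le n}\ell(i,u_t)$ has variance at most $K\sum_{t\le n}(1+\mathbb E_1u_t^2)=O(n^3)$. It is therefore $o_{\mathbb P}(n^3)$. ∎

### C.4 Proof of Lemma 4

Fix $\theta$ and $0<x<x'<I^*(\theta)$. Give the policy from Case 1 of Lemma 3 the score

$$
Q=nx'\,\mathbb 1\{L_n\ge nx'\}-\log2.
$$

Since $\mathbb P_\infty(L_n\ge nx')\le e^{-nx'}$, we have $\mathbb E_\infty e^Q\le1$. For large $n$, this experiment has value greater than $x$ at $\theta$.

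For a fixed experiment, the likelihood ratio of its data is pointwise continuous in the true parameter. Scheffé's lemma and the boundedness of the score make its value continuous.

For each positive rational $x$, the open sets $\{\theta:\operatorname{val}_\theta(\mathcal E)>x\}$ therefore cover $\{\theta:I^*(\theta)>x\}$. Since $\Theta$ is a subset of a Euclidean space, there is a countable subcover. Enumerate the experiments in all these subcovers. ∎

## Appendix D. Proofs of Lemma 5 and Theorem 1

### D.1 Proof of Lemma 5

Suppose $v_1,\ldots,v_n$ are finite, which is vacuous for $n=0$. The divergence between $\mathbb P_1$ and $\mathbb P_\infty$ on $\mathcal F_n$ is

$$
D_n=\sum_{t\le n}I(\nu_t)<\infty.
$$

Including the next action does not change it, since the policy is the same under both laws.

Take bounded functions $\varphi_t$ with $\int e^{\varphi_t}d\phi=1$. Invisibility gives $\mathbb E_\infty\exp\sum_{t\le n}\varphi_t(O^t)=1$. Apply (8) and optimize each $\varphi_t$. The result is $\sum_{t\le n}D(f_{\nu_t}\|\phi)\le D_n$, that is, $R_n\ge0$.

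For $0\le\alpha<1$, average (3) over $y\sim N(0,\alpha)$. This gives

$$
\mathbb E_\infty\exp\Big(\sum_{t\le n}\varphi_t(O^t)+\frac\alpha2u_{n+1}^2\Big)\le\frac{p+1}{\sqrt{1-\alpha}}.
$$

The same application of (8) now yields

$$
\alpha v_{n+1}\le2R_n+2\log(p+1)-\log(1-\alpha).
$$

Hence $v=v_{n+1}$ is finite. Take $\alpha=v/(1+v)$ and use $\alpha v\ge v-1$ and $\log(1+v)\le\sqrt v$. Then $v-\sqrt v\le2R_n+K$, which implies the stated bound. ∎

### D.2 Proof of Theorem 1

Fix a method in $\mathcal C_\gamma$. It suffices to bound $\mathbb E_1T$ from below. Data processing for the event $\{T\le n\}$ gives, for $n<\gamma$,

$$
\mathbb P_1(T\le n)\log(\gamma/n)-\log2\le\mathbb E_1L_{T\wedge n}\le D_n. \tag{12}
$$

**The case $\lambda<1$.** Put $n=\lceil(\log\gamma)^2\rceil$ and $N=T\wedge n$. Define the design

$$
\nu(\cdot)=\frac1{\mathbb E_1N}\,\mathbb E_1\sum_{t\le N}\mathbb 1\{(a_t,u_t)\in\cdot\}.
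$$

It has finite second moment by Lemma 5. Since $\{N\ge t\}\in\mathcal F_{t-1}$, for bounded $\varphi$ we have

$$
\mathbb E_1L_N=I(\nu)\,\mathbb E_1N,\qquad \mathbb E_1\sum_{t\le N}\varphi(O^t)=\mathbb E_1N\int\varphi\,df_\nu.
$$

The time $N$ need not be a stopping time for the outputs alone. However, if $\int e^\varphi d\phi=1$, invisibility gives

$$
\mathbb E_\infty\exp\sum_{t\le N}\varphi(O^t)\le\sum_{k=1}^n\mathbb E_\infty\exp\sum_{t\le k}\varphi(O^t)=n.
$$

Apply (8) on $\mathcal F_N$ and optimize $\varphi$. We obtain $\Psi(\nu)\ge-\log n/\mathbb E_1N$. Part 3 of Proposition 3 then gives

$$
\mathbb E_1L_N\le(I^*+\epsilon)\mathbb E_1T+K_\epsilon\log n.
$$

Combine this with (12) and $\mathbb P_1(T\le n)\ge1-\mathbb E_1T/n$:

$$
\mathbb E_1T\ge\frac{\log\gamma-(K_\epsilon+1)\log n-\log2}{I^*+\epsilon+(\log\gamma)/n}.
$$

Let $\gamma\to\infty$ and then $\epsilon\to0$.

**A recursion for $\lambda\ge1$.** Every $a$ satisfies $\rho_a-\omega_a\le\lambda-1$. Put $y_n=\sqrt{2R_n}$. By (10) and Lemma 5,

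$$
y_{n+1}^2\le y_n^2+(\lambda-1)v_{n+1}+K(1+\sqrt{v_{n+1}})\le(\sqrt\lambda\,y_n+K)^2. \tag{13}
$$

We also have $y_0=0$ and $D_n\le K\sum_{t\le n}(1+v_t)$.

**The case $\lambda>1$.** Recursion (13) gives $y_n\le K\lambda^{n/2}$. Hence $v_n\le K\lambda^n$ and $D_n\le K\lambda^n$. With $n_*=\lfloor\log\log\gamma/\log\lambda\rfloor$, inequality (12) yields

$$
\mathbb E_1T\ge\sum_{n=1}^{n_*}\mathbb P_1(T>n)\ge n_*-\frac{K\sum_{n\le n_*}\lambda^n}{\log(\gamma/n_*)}\ge n_*-K.
$$

**The case $\lambda=1$.** Recursion (13) gives $y_n\le Kn$. Hence $v_n\le Kn^2$ and $D_n\le Kn^3$.

If there is no drift, each $a$ has either $\rho_a<\omega_a$, or $\rho_a=\omega_a$ and $\beta_a=0$. The integrand in (10) is then bounded above, so

$$
\Psi(\nu_t)\le K\log(2+v_t)\le K\log(t+1).
$$

Lemma 5 now gives $v_n\le Kn\log(n+1)$, and thus $D_n\le Kn^2\log(n+1)$.

In either situation, take $n=\lfloor\epsilon r_\theta(\gamma)\rfloor$ with a small fixed $\epsilon>0$. For large $\gamma$, (12) gives $\mathbb P_1(T\le n)\le1/2$. Therefore $\mathbb E_1T\ge n/2$. ∎

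## Appendix E. Proofs of Theorems 2 and 3

An invisible method belongs to $\mathcal C_\gamma$ if

$$
\mathbb P_\infty(T\le n)\le2ne^{-b}=\frac n{2\gamma}\qquad\text{for all }n. \tag{14}
$$

Indeed, (14) implies $\mathbb E_\infty T\ge\int_0^{2\gamma}(1-x/(2\gamma))\,dx=\gamma$. In view of Theorem 1, it remains to check invisibility and (14), and to bound the delays from above.

### E.1 Proof of Theorem 2

Suppose $\lambda>1$. Lemma 1 gives invisibility and $\mathbb P_\infty(Z_t^2>2b)\le e^{-b}$. A union bound proves (14).

After the change,

$$
Z_t=\sqrt\lambda\,Z_{t-1}+z^\top m_i+z^\top\xi^t.
$$

The kernel of $\Gamma_i$ is spanned by $e_i$. Since $z^\top g_i=\sqrt\lambda>1=e_i^\top g_i$, we have $z\ne\pm e_i$, and so $z^\top\Gamma_iz>0$.

Given $\mathcal F_{\tau-1}$ and $Z_{\tau-1}$, the variable $Z_{\tau+n-1}$ is thus normal with variance at least $\lambda^n/K$. Whatever its mean, the bound on its density gives

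$$
\mathbb P_\tau(T-\tau+1>n\mid\mathcal F_{\tau-1})\le\min\{1,K\sqrt b\,\lambda^{-n/2}\}.
$$

Summing over $n\ge0$ bounds the delay by $\log b/\log\lambda+K$, as required.

Suppose $\lambda=1$. In the relevant case of Lemma 3, choose $n\le Kr_\theta(\gamma)$ with $x_n\ge b$. Repeat that policy in blocks of length $n$ with fresh randomization, which preserves invisibility. Raise the alarm at the end of the first block whose log-likelihood ratio is at least $b$.

Before the change, a block raises the alarm with probability at most $e^{-b}$, so (14) holds. For large $\gamma$, each full block after the change raises it with conditional probability at least $1/2$. The delay is at most $3n$. ∎

### E.2 Proof of Theorem 3

Step 1 and the trials in Step 3 take at most $pq+q^{6/5}=o(w)$ time steps. The algorithm is therefore well defined for large $\gamma$.

**Invisibility and false alarms.** Suppose that, under $\mathbb P_\infty$, the past outputs and $Z$ form a standard normal vector at the start of a window. The data of Step 1 are independent of the past, and their outputs are i.i.d. with law $\phi$. Condition on these data.

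In Step 2, the node and direction are now fixed, so the induction of Lemma 1 applies. In Step 3, each experiment produces i.i.d. outputs with law $\phi$ given everything before it, and $Z$ is unchanged. In both cases, all outputs so far and the current $Z$ again form a standard normal vector. Thus the policy is invisible and $Z\sim N(0,1)$ at all times.

Each window score satisfies $\mathbb E_\infty[e^F\mid\text{past}]\le1$. By Ville's inequality, the partial sums of scores from a given starting window ever reach $b$ with probability at most $e^{-b}$. At most $n$ windows start by time $n$. Adding the union bound for $Z$ proves (14).

**Delay when $\lambda<1$.** In a full window after the change, $\hat g_i$ is unbiased and

$$
\mathbb E\|\hat g_i-g_i\|^2\le K/q. \tag{15}
$$

Every $\lambda_i$ is at most $1$. So Step 2 is taken with probability at most $Kq^{-1/2}$.

Fix $0<x<I^*$. Since $k_\gamma\to\infty$, for large $\gamma$ some experiment among the first $k_\gamma$ has value greater than $x$. Let $\delta$ be the largest absolute error in the trial estimates of the values. Then

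$$
\mathbb E\delta\le q^{-1/2}\sum_{k\le k_\gamma}\|Q_k\|_\infty\le q^{-3/10}.
$$

The selected experiment has value at least $x-2\delta$, and its repetitions fill $w-o(w)$ time steps. Hence $\mathbb EF\ge wx(1-o(1))$.

The scores of the full post-change windows do not depend on $Z$. They are i.i.d., independent of the earlier history, and bounded by $wq^{1/5}$. The statistic $C$ dominates their partial sums. Wald's identity therefore bounds the delay by

$$
w+w\,\frac{b+wq^{1/5}}{\mathbb EF}\le(1+o(1))\frac{\log\gamma}x.
$$

Let $x\uparrow I^*$.

**Delay when $\lambda>1$.** Fix $\eta>0$ with $\alpha=\sqrt\lambda-2\eta>1$. Call a post-change window *good* if $\|\hat g_i-g_i\|\le\eta$ for every $i\in\mathcal U$. For large $\gamma$, a good window takes Step 2, and its node and direction satisfy

$$
z^\top g_i\ge\|\Pi_i\hat g_i\|-\eta\ge\alpha.
$$

The unit vectors with $z^\top g_i\ge\alpha$ form a compact set that excludes $\pm e_i$. So $z^\top\Gamma_iz\ge1/K_\eta$ on this set.

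Consider $N$ consecutive post-change windows, where

$$
N=\Big\lceil\frac{(1+\eta)\log\log\gamma}{2(w-pq)\log\alpha}\Big\rceil.
$$

This number is of order $(\log\log\gamma)^{1/4}=o(q)$. By (15), all $N$ windows are good with probability $1-o(1)$.

Condition on the earlier history, the stored $Z$, and the Step 1 data of these windows. The noises in Step 2 are independent of all of these. If every window is good, the final $Z$ is conditionally normal with variance at least

$$
\alpha^{2N(w-pq)}/K_\eta\ge(\log\gamma)^{1+\eta}/K_\eta.
$$

It satisfies $Z^2>2b$ with probability $1-o(1)$, uniformly in its mean.

Each group of $N$ windows therefore raises the alarm with conditional probability $1-o(1)$, uniformly in the past. The delay is at most

$$
w+\frac{Nw}{1-o(1)}=(1+o(1))\frac{(1+\eta)\log\log\gamma}{2\log\alpha}.
$$

Letting $\eta\downarrow0$ completes the proof. ∎
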